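# Exact Conditions for Existence of Solutions to Extended Projected Dynamical Systems on Sectors and Unions of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heemels and Tanwani proved that projection-based control loops have Carathéodory solutions on a sector, although a sector is not Clarke regular. We determine how far this result extends among finite unions of polyhedra. We give a necessary and sufficient condition on the constraint set and the projection subspace for solutions to exist for every continuous vector field, with additional unconstrained states allowed. For a sector, it reduces to the transversality condition used by Heemels and Tanwani. Hence the guarantee can be lost by adding projection directions. For jointly projected channels with independent plant outputs, it is lost under any nonzero feedthrough between channels. Under full projection, existence already fails for a three-dimensional linear system with a $C^\infty$ input, for every opening angle of the sector.

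**Index Terms.** Projected dynamical systems, projection-based control, sectors, non-existence of solutions.

## I. Introduction

A projection-based controller (PBC), such as the hybrid integrator-gain system [6], corrects its own dynamics so that its input $e$ and output $u$ stay in a sector
$$\Sigma=\{(e,u)\in\mathbb R^2\mid (u-k_1e)(u-k_2e)\le 0\},\qquad k_1<k_2. \tag{1}$$
The closed loop is discontinuous, and stability theorems such as those in [4] depend on the existence of its solutions. Existence was proved in [6], [12] for linear time-invariant (LTI) plants with piecewise Bohl inputs. Heemels and Tanwani [8] proved it for continuous nonlinear single-channel loops with linear outputs and no direct feedthrough.

These works model the loop as an extended projected dynamical system (ePDS)
$$\dot\xi\in\Pi_{S,\mathcal E}(\xi,f(\xi)), \tag{2}$$
$$\Pi_{S,\mathcal E}(\xi,v)=\operatorname{argmin}\{|w-v| : w\in T_S(\xi),\ w-v\in\mathcal E\}. \tag{3}$$
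Here $T_S(\xi)$ is the Bouligand tangent cone of $S\subseteq\mathbb R^n$, and the subspace $\mathcal E$ contains the permitted corrections. We accept any minimizer in (3) as a velocity, which only strengthens non-existence statements.

The classical projected dynamical system (PDS) is the case $\mathcal E=\mathbb R^n$, for which we write $\Pi_S$. It has solutions for all continuous $f$ if $S$ is convex [9] or Clarke regular [5]. On general closed sets, Hauswirth, Bolognani and Dörfler [7] obtain Krasovskii solutions and show that Carathéodory solutions may be absent. Their counterexample [7, Example 3.4] is a self-similar set with infinitely many pieces, on which equilibria accumulate at the initial state. It does not settle what happens on a set as simple as (1).

Since a sector is irregular, [8] raises a question: is regularity dispensable because the set is simple, or because of the particular subspace $\mathcal E$? We show that the subspace is responsible.

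Section II characterizes all pairs $(S,\mathcal E)$, with $S$ a finite union of polyhedra, that guarantee existence for all continuous vector fields when unconstrained states may be added. Section III deduces that the geometric hypothesis in [8] cannot be weakened for a sector, and finds the feedthrough matrices that are compatible with this guarantee. The counterexamples in those sections are only continuous. Section IV constructs a linear one with a smooth input and realizes it as a two-channel PBC loop.

Our sufficiency proof follows the viability approach of [5], [8]. The necessity proof and the linear example are the main contributions. Both realize dynamically a rule with no first step, as in the paradoxes of Benardete [3] and Yablo [14]. Pulses that accumulate at the initial time are a known device for proving non-uniqueness in unilateral mechanics [2], [11]. Here they are used to exclude every solution.

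## II. Extended PDS on Unions of Polyhedra

Throughout this section $S$ is *piecewise polyhedral*, that is, a nonempty finite union of closed convex polyhedra. A (Carathéodory) solution is an absolutely continuous function $\xi:[0,T]\to S$, with $T>0$, that satisfies (2) almost everywhere.

**Definition 1.** The pair $(S,\mathcal E)$ is *solvable* if, for every $d\ge0$ and every continuous vector field on $\mathbb R^{n+d}$, the ePDS with set $S\times\mathbb R^d$ and subspace $\mathcal E\times\{0\}$ has a solution from every initial state in $S\times\mathbb R^d$.

The $d$ extra coordinates are neither constrained nor corrected. They play the role of further plant states, or of a clock that generates inputs.

The sets $S\cap(\xi+\mathcal E)$ are called *fibres*. For $\xi\in S$, put
$$V_S(\xi)=T_S(\xi)\cap\mathcal E,\qquad N_S(\xi)=\{\nu\in\mathcal E\mid\langle\nu,v\rangle\le0\text{ for all }v\in V_S(\xi)\}.$$

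**Definition 2.** A *core* of a piecewise polyhedral cone $\mathcal T$ is a piecewise polyhedral cone $\mathcal R\subseteq\mathcal T$ such that, at every $\xi\in\mathcal R$:

- **(C1)** $T_{\mathcal R}(\xi)+\mathcal E=\mathbb R^n$;
- **(C2)** $V_{\mathcal R}(\xi)=V_{\mathcal T}(\xi)$;
- **(C3)** $N_{\mathcal T}(\xi')\subseteq N_{\mathcal T}(\xi)$ for all $\xi'\in\mathcal R$ near $\xi$.

**Theorem 3.** *For a piecewise polyhedral set $S\subseteq\mathbb R^n$ and a subspace $\mathcal E$, the following are equivalent.*

*(i) The pair $(S,\mathcal E)$ is solvable.*

*(ii) The property in Definition 1 holds for $d=n+2$ and all bounded continuous vector fields.*

*(iii) Every tangent cone $T_S(\xi)$, $\xi\in S$, has a core.*

*If these hold and the continuous vector field has at most linear growth, then every solution extends to $[0,\infty)$.*

**Cells and projections:** Fix finitely many affine functions that define all the polyhedra in $S$, taking them linear if $S$ is a cone. A *cell* is a maximal set on which each of these functions has a constant sign ($-$, $0$ or $+$). Cells are convex and relatively open, and $S$ is a union of cells. Write $\operatorname{lin}\sigma=\operatorname{span}(\sigma-\sigma)$. We use four elementary facts.

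**(F1)** Near $\xi\in S$, the set $S$ coincides with $\xi+T_S(\xi)$. The cone $T_S(\xi)$ is piecewise polyhedral, depends only on the cell $\sigma\ni\xi$, and is invariant under translation by $\operatorname{lin}\sigma$. A point near $\xi$ lies in $\sigma$, or in a cell $\sigma'$ with $\xi\in\overline{\sigma'}$ and $\operatorname{lin}\sigma'\supsetneq\operatorname{lin}\sigma$. In particular, $V_S(\xi)$ is the tangent cone of the fibre, and tangent cones of $T_S(\xi)$ are tangent cones of $S$.

**(F2)** There is an $M$ such that $|w|\le M|v|$ whenever $w\in\Pi_{S,\mathcal E}(\xi,v)$. Indeed, only finitely many polyhedral cones occur. By Hoffman's bound [10], each of them that meets $v+\mathcal E$ does so at a point of norm at most a constant times $|v|$.

**(F3)** If $v\in\mathcal E$, each $w\in\Pi_{S,\mathcal E}(\xi,v)$ is a nearest point to $v$ in the cone $V_S(\xi)$. Thus $\langle v,w\rangle=|w|^2$, and $w=0$ is possible only if $v\in N_S(\xi)$. If $V_S(\xi)$ is convex, then $v-w\in N_S(\xi)$.

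**(F4)** Let $\xi_1,\xi_2$ be solutions in one fibre for fields $g_1(t),g_2(t)\in\mathcal E$. Suppose that the cones $V_S(\xi_i)$ are convex and that the segment $[\xi_1,\xi_2]$ lies in $S$. Then (F3) gives $\frac{d}{dt}|\xi_1-\xi_2|\le|g_1-g_2|$. In particular, the solution for a given $g(t)\in\mathcal E$ is unique as long as the fibre is locally convex along it.

We also use three classical theorems.

- *Viability* [1, Ch. 4]. Let $\mathcal R$ be closed, and let $G$ be a locally bounded set-valued map on $\mathcal R$ with closed graph and convex values. If $G(\xi)\cap T_{\mathcal R}(\xi)\neq\emptyset$ on $\mathcal R$, then $\dot\xi\in G(\xi)$ has a local solution in $\mathcal R$ from each point of $\mathcal R$.
- *Tietze–Nakajima* [13]. A closed, connected, locally convex subset of $\mathbb R^n$ is convex.
- *Motzkin* [13]. A closed subset of a Euclidean space is convex if every point of the space has a unique nearest point in it.

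**Traps and moves:** Let $\mathcal T$ be a piecewise polyhedral cone. A point $y\in\mathcal T$ with cell $\sigma$ is a *trap* if $N_{\mathcal T}(y)\not\subseteq N_{\mathcal T}(y^*)$ for some $y^*\in\overline\sigma$.

Consider a bounded continuous field $g(s,\xi)$, $s\in[0,1]$, that vanishes at $s=0$ and $s=1$. Its *outcomes* from $y$ are the values $\xi(1)$ of all solutions of $\dot\xi\in\Pi_{\mathcal T,\mathcal E}(\xi,g(s,\xi))$ with $\xi(0)=y$. We call $g$ a *move* from $y$ if it has finitely many outcomes, possibly none.

Since (3) is positively homogeneous in $v$, such fields can be concatenated and rescaled in time. To *apply* a field $v(\xi)$ for a time $\theta$ means to take $g=6\theta s(1-s)v(\xi)$, which is a time change of the autonomous system on $[0,\theta]$.

For example, let $y\in\sigma$ and $y^*\in\overline\sigma$. Applying $y^*-y$ for unit time has the single outcome $y^*$. The reason is that, by (F1), this vector is tangent to $\mathcal T$ at all points near $\sigma$, so it is not corrected there.

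As in a reachability game, let $L_0$ be the set of traps, and let $L_{j+1}$ consist of the points that have a move with all outcomes in $L_j$. The zero field shows that $L_j\subseteq L_{j+1}$. Put $L=\bigcup_jL_j$.

**Proposition 4.** *If $0\in L$, there is a bounded continuous vector field for which the ePDS with set $\mathcal T\times\mathbb R^{n+2}$ and subspace $\mathcal E\times\{0\}$ has no solution from the origin.*

*Proof of Prop. 4:* Let $0\in L_J$ and $Y_J=\{0\}$. For $j=J,\dots,1$ and each $y\in Y_j$, choose a move $g_{j,y}$ with outcomes in $L_{j-1}$, and let $Y_{j-1}$ be the finite set of all these outcomes. Each $y\in Y_0$ is a trap. Choose a corresponding $y^*$ and $\nu_y\in N_{\mathcal T}(y)\setminus N_{\mathcal T}(y^*)$, and put
$$q_y(\mu)=y^*+\bar\mu\,(y-y^*),\qquad\bar\mu=\min(1,\max(0,\mu)).$$
Take continuous functions $\chi_y:\mathbb R^n\to[0,1]$ with $\chi_y(y)=1$ and $\chi_y=0$ at the other points of $\bigcup_jY_j$. Define
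$$\kappa(v)=v\min(|v|^{-1/2},|v|^{-1}),\qquad\kappa(0)=0.$$
This map is bounded and continuous. Every solution of $\dot v=-\kappa(v)$ is zero from time $|v(0)|+2$ onward.

We add a register $\eta\in\mathbb R^n$ and a memory $\mu\in\mathbb R$. To *copy* means to apply $\kappa(\xi-\eta)$ to $\eta$ for the time $3+2\max\{|y|:y\in\bigcup_jY_j\}$. A *cycle* consists of the following phases. Components that are not mentioned have zero field.

1. Apply $-\kappa(\xi)$ to $\xi$ for time $3$, then copy.
2. For $j=J,\dots,1$, run $\sum_{y\in Y_j}\chi_y(\eta)g_{j,y}(s,\xi)$ on $\xi$, then copy.
3. Apply $\sum_{y\in Y_0}\chi_y(\eta)(q_y(\mu)-y)$ to $\xi$ for unit time.
4. Apply $\sum_{y\in Y_0}\chi_y(\eta)\nu_y$ to $\xi$ for unit time.
5. Apply $\sum_{y\in Y_0}\chi_y(\eta)\min(1,|\xi-q_y(\mu)|)$ to $\mu$ for unit time.

*Claim.* Suppose a solution runs through a cycle, starting with $|\xi|,|\eta|\le1$ and $0\le\mu\le1$. If $\mu$ starts positive, it is unchanged. If it starts at zero, it ends positive.

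Radial fields are tangent to a cone, so phase 1 ends with $\xi=\eta=0$. Phase 2 ends with $\xi=\eta=y$ for some $y\in Y_0$, and phase 3 ends with $\xi=q:=q_y(\mu)$. In phase 4 the solution stays in the fibre of $q$, and (F3) gives
$$\langle\nu_y,\xi(t)-q\rangle=\int_0^t|\dot\xi|^2 \tag{4}$$
in the time of the autonomous system.

If $\mu>0$, then $q$ lies in the cell of $y$, so $\nu_y\in N_{\mathcal T}(q)$. By (F1), the left side of (4) is nonpositive while $\xi$ is near $q$. Hence $\xi\equiv q$. Phase 5 then starts at an equilibrium of a Lipschitz equation for $\mu$, and $\mu$ does not change.

If $\mu=0$, then $q=y^*$ and $\nu_y\notin N_{\mathcal T}(q)$. By (F3), $\xi$ is not constant, so (4) shows that phase 4 ends with $\xi\ne q$. Phase 5 makes $\mu$ positive. This proves the claim.

Write $\zeta=(\xi,\eta,\mu)$ and compress the cycle into one continuous field $F(s,\zeta)$, $s\in[0,1]$, with $|F|\le B$. Let $M$ be the constant in (F2) for $\mathcal T\times\mathbb R^{n+1}$. Choose $0<\epsilon<1/2$ with $MB\epsilon/(1-\epsilon)\le1$, and set
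$$f(t,\zeta)=(2\epsilon)^kF(2^kt-1,\epsilon^{-k}\zeta),\qquad t\in[2^{-k},2^{1-k}],\quad k\ge1,$$
with $f=0$ for $t\notin(0,1)$. This field is bounded and continuous. The last added state is the clock $\dot t=1$.

Suppose there is a solution from the origin. Then $\mu\ge0$ and
$$|\zeta(2^{-k})|\le MB\sum_{i>k}\epsilon^i\le\epsilon^k.$$
After rescaling, the claim therefore applies to cycle $k$ for all large $k$. Every such cycle ends with $\mu>0$, so $\mu(2^{-k})>0$ for all large $k$. By the claim again, this sequence is eventually constant. That contradicts $\mu(2^{-k})\to\mu(0)=0$. $\Box$

*Proof of Theorem 3:* The implication (i)⇒(ii) is immediate.

(iii)⇒(i). The product of a core with $\mathbb R^d$ is a core, so we may take $d=0$. Translate the initial state to the origin. By (F1) we may replace $S$ by $\mathcal T=T_S(0)$. Let $\mathcal R$ be a core, let $M$ be its constant in (F2), and put
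$$G(\xi)=\{f(\xi)-\nu\mid\nu\in N_{\mathcal T}(\xi),\ |\nu|\le(M+1)|f(\xi)|\},\qquad\xi\in\mathcal R.$$
This map is locally bounded and has convex values. Its graph is closed by (C3).

By (C1) there is a $w\in\Pi_{\mathcal R,\mathcal E}(\xi,f(\xi))$. For small $\epsilon>0$, the point $\xi'=\xi+\epsilon w$ lies in $\mathcal R$, and each $v\in V_{\mathcal R}(\xi')$ satisfies $w+sv\in T_{\mathcal R}(\xi)$ for small $s>0$. Minimality of $w$, together with (C2) and (C3), gives
$$f(\xi)-w\in N_{\mathcal R}(\xi')=N_{\mathcal T}(\xi')\subseteq N_{\mathcal T}(\xi).$$
Thus $w\in G(\xi)\cap T_{\mathcal R}(\xi)$, and the viability theorem provides a solution of $\dot\xi\in G(\xi)$ in $\mathcal R$.

An absolutely continuous scalar function has derivative zero almost everywhere on its zero set. Applying this to the functions that define the cells of $\mathcal T$ gives $\dot\xi\in\operatorname{lin}\sigma$ almost everywhere, where $\sigma$ is the current cell. At such times (F1) yields
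$$T_{\mathcal T}(\xi)\cap(f(\xi)+\mathcal E)=\dot\xi+V_{\mathcal T}(\xi).$$
Since $f(\xi)-\dot\xi\in N_{\mathcal T}(\xi)$, the point of this set nearest to $f(\xi)$ is $\dot\xi$. Hence $\xi$ solves (2).

(ii)⇒(iii). By (F1) and Proposition 4, we have $0\notin L$ for every tangent cone of $S$.

*Step 1: every $V_S(\xi)$ is convex.* Suppose not, and choose a cell $\sigma$ of maximal dimension on which $V_S$ is nonconvex. Let $\mathcal T$ be the tangent cone of $S$ on $\sigma$, and put
$$\Lambda=\mathcal E\cap\operatorname{lin}\sigma,\qquad\mathcal C=\mathcal T\cap\mathcal E\cap\Lambda^\perp.$$
Then $\mathcal T\cap\mathcal E=\Lambda\oplus\mathcal C$, so $\mathcal C$ is nonconvex. A nonzero $z\in\mathcal C$ points from $\sigma$ into a cell of higher dimension. Therefore $V_{\mathcal T}(z)=\Lambda\oplus T_{\mathcal C}(z)$ is convex, and $\mathcal C$ is locally convex away from $0$. For fields with values in $\mathcal E\cap\Lambda^\perp$, solutions that start in $\mathcal C$ are those of the classical PDS on $\mathcal C$. We derive the contradiction $0\in L$ in three parts.

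(a) *Each component $A$ of $\mathcal C\setminus\{0\}$ contains a trap.* The origin lies in the closure of every cell of $\mathcal T$. If $A$ has no trap, then $N_{\mathcal T}(z)\subseteq N_{\mathcal T}(0)$ for all $z\in A$. Taking polars gives $\mathcal C\subseteq T_{\mathcal C}(z)$. By (F1) and closedness, every half-line $\{z+tq: t\ge0\}$ with $z\in A$ and $q\in\mathcal C$ then stays in $A$, unless it meets $0$.

Dividing by $t$ and letting $t\to\infty$ shows that $A$ contains every nonzero $q\in\mathcal C$ that is not a negative multiple of $z$. The nonconvex cone $\mathcal C$ is not contained in a line, so $A$ contains two independent vectors. It follows that $A=\mathcal C\setminus\{0\}$, and then that $\mathcal C+\mathcal C\subseteq\mathcal C$. This contradicts nonconvexity.

(b) *$\mathcal C\setminus\{0\}\subseteq L$.* Any point of $A$ is joined to a trap by a polygonal path in $A$. For each segment $[z,z']$ of this path, applying $z'-z$ for unit time has the single outcome $z'$, by (F4).

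(c) *Applying a constant $g\in\mathcal C\setminus\{0\}$ for unit time is a move from $0$ with nonzero outcomes.* Let $z$ solve the autonomous system from $0$. Since $\Pi_{\mathcal C}(0,g)=\{g\}$, it is not constant on any initial interval. Hence
$$\langle g,z(t)\rangle=\int_0^t|\dot z|^2>0\qquad(t>0).$$
On compact subintervals of $(0,1)$, (F4) shows that $|z(t+h)-z(t)|$ is nonincreasing in $t$ for small $h$. Thus $|\dot z|$ is nonincreasing where it exists.

Almost everywhere, $\dot z$ belongs to the finite set $D=\bigcup_{y\in\mathcal C\setminus\{0\}}\Pi_{\mathcal C}(y,g)$. So $|\dot z|$ equals a constant $s$ on an initial interval. Because $T_{\mathcal C}(z)$ is invariant under translation by $\mathbb Rz$, we have $\langle z,\dot z\rangle=\langle z,g\rangle=s^2t$ there. Thus $|z(t)|=st$ equals the length travelled, and $z(t)=tq$ for some $q\in D$. This ray is a solution for all times, and uniqueness away from $0$ gives $z(1)=q\in D$.

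Parts (b) and (c) give $0\in L$, which completes Step 1.

*Step 2: construction of a core.* Let $\mathcal T$ be any tangent cone of $S$, and put $\mathcal R=\mathcal T\setminus L$. Then $0\in\mathcal R$, and every move from a point of $\mathcal R$ has an outcome in $\mathcal R$. Each fibre of $\mathcal T$ has finitely many components. By Step 1 and the Tietze–Nakajima theorem, they are closed and convex.

Let $y\in\mathcal R$. Suppose $y'$ lies in the closure of the cell of $y$, or in the same fibre component as $y$. Applying $y'-y$ for unit time has the single outcome $y'$, so $y'\in\mathcal R$. The first case shows that $\mathcal R$ is a closed union of cells, hence a piecewise polyhedral cone. The second gives (C2). Since $\mathcal R$ contains no trap, (F1) gives (C3).

To prove (C1), fix $y\in\mathcal R$ and $v\in\mathbb R^n$, and apply $\epsilon v$ for unit time, with $\epsilon>0$. Every outcome lies in the fibre $\mathcal T\cap(y+\epsilon v+\mathcal E)$ and in the closed ball $\mathcal B$ of radius $M\epsilon|v|$ about $y$. Let $Q_i$ be the components of this fibre that meet $\mathcal B$, and choose $y_i\in Q_i\cap\mathcal B$.

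The field equal to $\kappa(y_i-\xi)$ on each $Q_i$ has a bounded continuous extension with values in $\mathcal E$. It is not corrected on $Q_i$, and it carries $Q_i\cap\mathcal B$ to $y_i$ in bounded time. Applying it after $\epsilon v$ gives a move from $y$ whose outcomes are among the $y_i$. So some $y_i$ lies in $\mathcal R$. For small $\epsilon$, (F1) gives $(y_i-y)/\epsilon\in T_{\mathcal R}(y)\cap(v+\mathcal E)$. This proves (C1), and hence (iii).

Finally, assume linear growth. By (F2) and Gronwall's inequality, a solution on a bounded half-open interval is Lipschitz. It extends to the endpoint, and beyond it by (i). Maximal solutions are therefore complete. $\Box$

The core constructed in Step 2 is a union of cells. Condition (iii) can thus be checked by examining finitely many candidates for finitely many cones.

**Corollary 5.** *Let $S$ be piecewise polyhedral.*

*(a) If (3) is a singleton for all $\xi\in S$ and $v\in\mathbb R^n$, then $(S,\mathcal E)$ is solvable.*

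*(b) If $(S,\mathcal E)$ is solvable, then (3) is always nonempty and all components of all fibres are convex.*

*(c) The pair $(S,\mathbb R^n)$ is solvable if and only if all components of $S$ are convex, that is, if and only if $S$ is Clarke regular.*

*Proof:* For (a), we show that each tangent cone $\mathcal T$ is its own core. Conditions (C1) and (C2) are clear. By (F1), condition (C3) follows once $V_{\mathcal T}(0)\subseteq V_{\mathcal T}(y)$ is proved for every such $\mathcal T$ and every $y\in\mathcal T$.

The fibres of $\mathcal T$ are convex by Motzkin's theorem. Fix $q\in V_{\mathcal T}(0)$ and $\lambda>0$. Consider those $t\in[0,1]$ for which some $y'\in\mathcal T\cap(ty+\mathcal E)$ satisfies $|y'-\lambda q|\le Mt|y|$. They form a closed set containing $0$. Its maximum is $1$, since otherwise a short step from $y'$ in the direction $\Pi_{\mathcal T,\mathcal E}(y',y)$ would increase $t$. So the fibre of $y$ passes within $M|y|$ of $\lambda q$ for every $\lambda$. As this fibre is closed and convex, $q$ is a recession direction of it, and $q\in V_{\mathcal T}(y)$.

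Part (b) follows from (C1), Step 1 and the Tietze–Nakajima theorem. Part (c) follows from (a) and (b). $\Box$

Part (c) is a converse to Cornet's theorem [5] within this class of sets.

Neither (a) nor (b) can be reversed. Let $\mathcal E$ be the $z$-axis in the $(x,z)$-plane. For $S=\{z\le0\}\cup\{z=|x|\}$, the projection of $(1,\frac12)$ at the origin has two values. Yet the pair is solvable: the lower half-plane is a core at the origin, and the other tangent cones are their own cores. For $S=\{|z|\ge|x|\}$, the conclusions of (b) hold, but the pair is not solvable by Theorem 7 below.

**Remark 6.** For smooth constraints, Theorem 5 in the arXiv version of [8] asserts existence if the active gradients are independent and (3) is feasible for the given continuous field. That statement needs a further hypothesis. Take the disc $x^2+z^2\le1$, the $z$-axis as $\mathcal E$, and $f\equiv(0,1)$. The zero velocity is feasible everywhere. A solution from $(1,0)$ must have $x\equiv1$ and so be constant, whereas the projected velocity at that point is $(0,1)$. The sector theorem [8, Thm. 8] is unaffected, and is recovered next.

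## III. ePDS on Sectors

### A. The admissible projection subspaces

**Theorem 7.** *Let $H\in\mathbb R^{2\times n}$ have rank two, and let $S=\{\xi\mid H\xi\in\Sigma\}$ with $\Sigma$ as in (1). Then $(S,\mathcal E)$ is solvable if and only if $\mathcal E'=H\mathcal E$ is a line with $\mathcal E'\cap\Sigma=\{0\}$.*

This is precisely the geometric condition [8, (29)].

*Proof:* The tangent cones of $S$ are the preimages under $H$ of the plane, of half-planes bounded by an edge line of $\Sigma$, and of $\Sigma$ itself. Under the stated condition, every line parallel to $\mathcal E'$ meets each of these planar sets in a nonempty closed interval. The feasible set in (3) is then nonempty, closed and convex, so Corollary 5(a) applies.

Three cases remain.

If $\mathcal E'$ is contained in an edge line, (3) is empty for suitable $v$ at nonzero points of that edge. Corollary 5(b) excludes solvability.

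If $\mathcal E'=\mathbb R^2$, the fibre $S\cap\mathcal E$ is a cone with image $\Sigma$. It is connected and nonconvex, and Corollary 5(b) applies again.

Finally, let $\mathcal E'$ be a line through the interior of $\Sigma$. Then $\mathcal E\subseteq S$, so $N_S(0)=\{0\}$. If $H\xi\notin\mathcal E'$, the fibre of $\xi$ consists of two disjoint half-spaces of $\xi+\mathcal E$. A core of $S$ would contain such a point $\xi$ by (C1). By (C2) and (F1), the core is relatively open and closed in that fibre, so it would contain one of the half-spaces. At a boundary point $y$ of this half-space, $N_S(\epsilon y)\ne\{0\}$ for every $\epsilon>0$. This contradicts (C3) at the origin. $\Box$

### B. Several channels with direct feedthrough

Let $x$ be the plant state and $z$ the controller state, and let $u=(z_1,\dots,z_l)$. Let
$$e=Gx+Du\in\mathbb R^l,$$
where $G$ has full row rank. Require $(e_i,u_i)\in\Sigma_i$ for each $i$, where $\Sigma_i$ is a sector with slopes $k_{1,i}<k_{2,i}$, and call the resulting set $S$. As in [8], $\mathcal E$ consists of all controller directions. The channels are therefore corrected jointly, by the single minimization (3).

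**Corollary 8.** *This pair $(S,\mathcal E)$ is solvable if and only if $D$ is diagonal and*
$$(1-k_{1,i}D_{ii})(1-k_{2,i}D_{ii})>0,\qquad i=1,\dots,l.$$

*Proof:* The map $(x,z)\mapsto(e,u)$ is onto. Hence there is a point at which channel $i$ is at the apex of its sector and all other channels are in the interior of theirs. The tangent cone there is $H_i^{-1}\Sigma_i$, where $H_i(x,z)=(e_i,u_i)$.

By Theorem 3 and (F1), solvability passes to tangent cones. The space $H_i\mathcal E$ is spanned by $(D_{ii},1)$ and the vectors $(D_{ij},0)$, $j\ne i$. Theorem 7 therefore requires $D_{ij}=0$ for $j\ne i$ and $(D_{ii},1)\notin\Sigma_i$, which is the stated condition.

Conversely, under this condition the admissible values of $\dot u$ form a product of nonempty closed intervals. Corollary 5(a) applies. $\Box$

## IV. Non-existence for Linear Dynamics on Sectors

The field in Proposition 4 is not Lipschitz, and it need not split into a plant and a controller. We now show that, under full projection onto a sector, existence can fail for an LTI loop.

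Let $K\subset\mathbb R^2$ be a closed convex cone with opening angle $\alpha\in(0,\pi)$ and unit bisector $p$. In this section $\Sigma=K\cup-K$. Consider
$$\dot z\in\Pi_\Sigma(z,\,mp+w(t)),\qquad\dot m=-\langle p,z\rangle+w_0(t). \tag{5}$$
This is the classical PDS on $\Sigma\times\mathbb R$ for a forced linear system with a skew-symmetric matrix.

**Theorem 9.** *For every $\alpha\in(0,\pi)$ there is a compactly supported $C^\infty$ input $(w,w_0)$ such that (5) has no solution with $(z,m)(0)=0$ on any interval $[0,T]$, $T>0$.*

Here $m$ acts as the memory. A pulse normal to an edge of $K$ barely moves a state that is slightly inside $K$ near its axis. The same pulse expels a state at the apex into $-K$, which makes $m$ positive. The finite-time feedback of Section II is no longer available, so we erase the displacement by alternating projections onto the two edges.

Let $a,b$ be the unit edge vectors of $K$, let $\nu_a,\nu_b$ be the outer unit normals, and put $c=\cos(\alpha/2)$. We have $\langle p,z\rangle\ge c|z|$ on $K$. Each $v\in\Pi_\Sigma(z,g)$ satisfies $|v|\le|g|$ and $\langle z,v\rangle=\langle z,g\rangle$. Thus $X=(z,m)$ obeys
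$$\tfrac12\tfrac{d}{dt}|X|^2=\langle z,w\rangle+mw_0. \tag{6}$$
A solution that stays in $K$, or in $-K$, also solves the PDS on that convex cone. Indeed, at almost every time spent at the apex its velocity is zero, which forces the field for $z$ to vanish.

**Lemma 10.** *If $\dot z\in\Pi_\Sigma(z,\lambda(t)p)$ with $\lambda\in L^1$, then*
$$\Big|z(t)-z(0)-p\int_0^t\lambda\Big|\le c^{-1}\operatorname{dist}(z(0),\mathbb Rp).$$

*Proof:* A correction occurs only when $z\ne0$ lies on an edge and slides towards the apex. Then $|\dot z-\lambda p|=|\lambda|\sin(\alpha/2)$, and the distance to $\mathbb Rp$ decreases at the rate $c|\lambda|\sin(\alpha/2)$. At almost all other times that distance has derivative zero. Integration gives the bound. $\Box$

**Lemma 11.** *Put $c_1=4/c^2$. For every $\theta>0$ there are $r,w\in C_c^\infty((0,1);\mathbb R^2)$ with the following property. Let $\dot z\in\Pi_\Sigma(z,w+\gamma p)$ on $[0,1]$, with $\gamma\in L^1$, and put $\Gamma(t)=|z(0)|+\int_0^t|\gamma|$. Then*
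$$\Gamma(t)\le1\ \Longrightarrow\ |z(t)-r(t)|\le c_1\Gamma(t),$$
$$\Gamma(1)\le1\ \Longrightarrow\ |z(1)|\le\theta|z(0)|+c_1\int_0^1|\gamma|.$$

*Proof:* Put $B=2/c$ and choose $J\ge1$ with $c_1|\cos\alpha|^J\le\theta$. Take $R$ so large that $cR>B$ and that the closed balls of radius $B$ about $Ra$ and $Rb$ each meet only one edge of $K$.

Let $r$ move smoothly, and monotonically on each segment, along
$$0\to Rp\to Ra\to Rb\to Ra\to\cdots\to Rp\to0,$$
with $J$ crossings between the edges and a pause at each visit to $Ra$ or $Rb$. Outside these pauses set $w=\dot r$. During a pause, let $w$ be the outer normal of that edge times a nonnegative smooth pulse of integral $B$. Let $t_1<t_2$ be the times of the two visits to $Rp$.

On $[0,t_1]$, Lemma 10 gives
$$|z(t)-r(t)|\le B|z(0)|+\int_0^t|\gamma|. \tag{7}$$
On $[t_1,t_2]$, the curve $r$ solves the PDS on $K$ with field $w$, and $\langle p,r\rangle\ge cR>B$. While $\Gamma\le1$, (F4) therefore preserves (7) and keeps $z$ in $K\setminus\{0\}$. For $t\ge t_2$, Lemma 10 gives
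$$|z(t)-r(t)|\le B|z(t_2)-r(t_2)|+\int_{t_2}^t|\gamma|. \tag{8}$$
This proves the first implication.

Now assume $\Gamma(1)\le1$. On $[t_1,t_2]$, let $\tilde z$ solve the PDS on $K$ with field $w$ and $\tilde z(t_1)=z(t_1)$. By (F4), $|\tilde z-r|$ is nonincreasing and at most $B$. A pause at $Ra$ thus carries $\tilde z$ orthogonally onto that edge, after which $\tilde z-r\in\mathbb Ra$.

The direction $b-a$ needs no correction on the edge through $a$. During the crossing to $Rb$ and the following pause, $\dot{\tilde z}-\dot r$ is therefore parallel to $\nu_b$, and $\langle b,\tilde z-r\rangle$ is constant. At the end of that pause $\tilde z-r\in\mathbb Rb$, so its norm has been multiplied by $|\cos\alpha|$. The same holds for every crossing. Comparing $z$ with $\tilde z$ by (F4), we obtain
$$|z(t_2)-r(t_2)|\le|\cos\alpha|^JB|z(0)|+\int_0^{t_2}|\gamma|.$$
Together with (8), this proves the second implication. $\Box$

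Given $\tau,\epsilon>0$, put $h=\tau^6$. A *cycle* now has four phases.

| Phase | Length | $w$ | $w_0$ |
|---|---|---|---|
| 1 | $\tau$ | $0$ | $0$ |
| 2 | $h$ | $\beta(t)\nu_a$ | $0$ |
| 3 | $\tau$ | $0$ | $0$ |
| 4 | $h$ | as in Lemma 11, with $\theta=h$ | $\langle p,r\rangle$ |

Here $\beta$ is $\epsilon$ times a fixed nonnegative smooth pulse of integral one, supported inside phase 2. In phase 4, time is scaled by $h$ and space by $3\epsilon$, so Lemma 11 holds with the threshold $3\epsilon$ in place of $1$.

Let $X_0=(z_0,m_0)$ be the initial state of a solution on the cycle, and let $X_i=(z_i,m_i)$ be its state after phase $i$. Define
$$\mathcal P_\tau=\{m>0,\ |z|\le\tau^2m\},\qquad\mathcal Q_\tau=\{m\le0,\ |z|\le\tau^2|m|\}.$$
Note that $0\in\mathcal Q_\tau$. Below, $C$ denotes positive constants that depend only on $\alpha$.

**Lemma 12.** *Let $\tau$ be sufficiently small, depending only on $\alpha$. Every solution of (5) on a cycle with $|X_0|\le\tau^2\epsilon$ has the following properties.*

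*(a) If $X_0\in\mathcal P_\tau$, then $X_4\in\mathcal P_\tau$ and $m_4\le(1+C\tau^2)m_0$.*

*(b) If $X_0\in\mathcal Q_\tau$, then $X_4\in\mathcal P_\tau$.*

*(c) If $X_4\notin\mathcal P_\tau\cup\mathcal Q_\tau$, then $|X_4|\le|X_0|$.*

*Proof:* By (6), $|X|$ is constant in phases 1 and 3, and $|X|\le2\epsilon$ in phases 1–3.

In phase 4, use Lemma 11 with $\gamma=m$. While $\Gamma\le3\epsilon$, we have $\dot\Gamma=|m|$ and $|\dot m|\le|z-r|\le c_1\Gamma$. Gronwall's inequality gives $\Gamma+|m|\le\sqrt2\,e^{c_1h}|X_3|<3\epsilon$. So the threshold is never reached, and
$$|z_4|+|m_4-m_3|\le Ch|X_3|. \tag{9}$$

Let $\rho=|z|$ on $K$ and $\rho=-|z|$ on $-K$. This function is Lipschitz on $\Sigma$. For $z\ne0$, the unit vector $z/\rho$ lies in $K$, and $\dot\rho=\langle z/\rho,mp+w\rangle$. Writing $s^\pm=\max(\pm s,0)$, we obtain, almost everywhere in phases 1–3,
$$\dot\rho\le m^+,\qquad\dot m\le\rho^-. \tag{10}$$

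If $X_0\in\mathcal P_\tau\cup\mathcal Q_\tau$, then $|m|\le2|m_0|$ and $|z|\le3\tau|m_0|$ in phase 1. Hence $|m-m_0|\le3\tau^2|m_0|$ in that phase, and Lemma 10 yields
$$|m_1-m_0|+|z_1-\tau m_0p|\le C\tau^2|m_0|. \tag{11}$$

(a) By (11), we have $z_1\in K$, $\langle a,z_1\rangle>0$ and $m_1>0$. Consider the maximal initial part of phases 2–3 on which $m>0$ and $\langle a,z\rangle>0$. There $z\in K\setminus\{0\}$, so $\langle z,w\rangle\le0$. From (6) and (10) we get, in turn,
$$|X|\le2m_0,\qquad|z|\le7\tau m_0,\qquad|m-m_0|\le C\tau^2m_0.$$

Moreover, $\langle a,z\rangle$ is nondecreasing there. The field has $a$-component $cm>0$, and a correction on the edge through $a$ is orthogonal to $a$. The other edge contains points with $\langle a,z\rangle>0$ only if $\alpha<\pi/2$. In that case $\langle\nu_b,\nu_a\rangle=-\cos\alpha<0$ and $\langle\nu_b,p\rangle<0$, so no correction occurs on it.

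The estimates therefore hold throughout phases 2–3, and (9) proves (a).

(b) By (11), $\rho\le0$ and $m\le0$ at the start of phase 2. Let $A(t)$ be the maximum of $\rho^-$ from that moment up to time $t$. In phases 2–3, (10) gives $m^+\le2\tau A(t)$ up to time $t$, and hence
$$\rho(t)\le-A(t)+4\tau^2A(t)\le-A(t)/2.$$
Thus $z$ stays in $-K$, and $|z|\ge|z_2|/2$ in phase 3.

Every tangent cone of $-K$ contains $-b$, and $\langle\nu_a,-b\rangle=\sin\alpha$. So the projection $v$ of $\nu_a$ onto such a cone satisfies $\langle\nu_a,v\rangle=|v|^2\ge\sin^2\alpha$. Projection onto a convex cone is nonexpansive, so in phase 2
$$\langle\nu_a,\dot z\rangle\ge\beta\sin^2\alpha-|m|.$$
Since $\langle\nu_a,z_1\rangle\ge0$, it follows that $|z_2|\ge\epsilon(\sin^2\alpha-2h)$.

On $-K$ we have $\dot m\ge c|z|$ in phases 2–3. Hence
$$m_3\ge-\tau^2\epsilon+c\tau|z_2|/2\ge\tau\epsilon/C.$$
The right side of (9) is at most $C\tau^6\epsilon$, so $X_4\in\mathcal P_\tau$.

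(c) Here $|m_4|<\tau^{-2}|z_4|$, so (9) gives
$$|X_4|+|m_3|\le C\tau^4|X_3|. \tag{12}$$
In particular, $|z_3|\ge\frac34|X_3|>0$. In phase 3 we have $|\dot z|\le|X_3|$, so $z$ stays in one half of $\Sigma$ with $|z|\ge|X_3|/2$. Thus $|m_3-m_2|\ge c\tau|X_3|/2$, and (12) gives
$$|m_2|\ge c\tau|X_3|/4.$$

Let $Z$ and $U$ be the maxima of $|z|$ and $|m|$ in phase 2. Integrating the first inequality in (10) from both ends of that phase gives $Z\le|X_0|+|X_3|+hU$. Also $U\le|X_0|+hZ$. Hence
$$|m_2|\le U\le2|X_0|+2h|X_3|.$$
The two bounds on $|m_2|$ imply $|X_3|\le C|X_0|/\tau$. By (12), $|X_4|\le C\tau^3|X_0|\le|X_0|$. $\Box$

*Proof of Theorem 9:* Put $\tau_k=2^{-k}$ and $t_k=\sum_{i>k}2(\tau_i+\tau_i^6)$. For every sufficiently large $k$, place a cycle with parameters $\tau_k,\epsilon_k$ on $[t_k,t_{k-1}]$. Its input has the form $\epsilon_k\omega_k$, where $\omega_k$ is smooth, independent of $\epsilon_k$, and supported in the interior of that interval. Choose the $\epsilon_k>0$ successively so small that
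$$\epsilon_k\|\omega_k\|_{C^k}\le2^{-k},\qquad\sum_{i>k}\epsilon_i\|\omega_i\|_{L^1}\le\tau_k^2\epsilon_k.$$
Then $(w,w_0)=\sum_k\epsilon_k\omega_k$ is $C^\infty$ and compactly supported.

Suppose $X$ is a solution with $X(0)=0$. By (6), $|X(t_k)|\le\tau_k^2\epsilon_k$, so Lemma 12 applies to cycle $k$ for all large $k$. Note that $\mathcal P_\tau$ and $\mathcal Q_\tau$ increase with $\tau$. There are two cases.

Case (i): $X(t_k)\in\mathcal P_{\tau_k}\cup\mathcal Q_{\tau_k}$ for infinitely many $k$. Parts (a) and (b) of the lemma give $X(t_k)\in\mathcal P_{\tau_k}$ for all large $k$. For such a $k$ and all $j>k$,
$$0<m(t_k)\le m(t_j)\prod_{i>k}(1+C\tau_i^2).$$
The product is finite and $m(t_j)\to0$, a contradiction.

Case (ii): $X(t_k)\notin\mathcal P_{\tau_k}\cup\mathcal Q_{\tau_k}$ for all large $k$. These states are nonzero. Part (c) gives $|X(t_k)|\le|X(t_j)|$ for large $k$ and all $j>k$. This contradicts $X(t_j)\to0$. $\Box$

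**Corollary 13.** *Let $k_1<k_2$ and $\delta\ne0$. There is a two-channel loop as in Section III-B, with both sectors given by (1), an LTI plant, an LTI unprojected controller and*
$$D=\begin{pmatrix}0&\delta\\0&0\end{pmatrix},$$
*that has no solution for some admissible initial state and some $C^\infty$ input entering only the plant's state equation.*

*Proof:* The pairs $(s,s')$ for which $(\delta s',s)$ lies in the sector (1) form a set $K\cup-K$ as above. Let $p=(p_1,p_2)$ be its bisector, and let $w=(w_1,w_2)$ and $w_0$ be the input from Theorem 9. Take the plant
$$\dot x_1=p_2x_3+w_2,\qquad\dot x_2=\dot w_1,\qquad\dot x_3=-p_1u_1-p_2(x_1+u_2)+w_0,$$
$$e_1=\delta x_1+\delta u_2,\qquad e_2=x_2+p_1x_3,$$
whose external input is $(w_2,\dot w_1,w_0)$. Take the unprojected controller
$$\dot u_1=e_2-\zeta,\qquad\dot u_2=0,\qquad\dot\zeta=0.$$
With $\bar k=(k_1+k_2)/2$, start at $x=(-\bar k,1,0)$ and $(u_1,u_2,\zeta)=(0,\bar k,1)$.

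Channel 2 starts in the interior of its sector, so it imposes no constraint for a short time. The projection does not alter $\zeta$, and $x_2=1+w_1$. Put $z=(u_1,x_1+u_2)$ and $m=x_3$. The constraint on channel 1 is $z\in K\cup-K$, and the unprojected velocity of $z$ is $mp+w$. A correction of $(\dot u_1,\dot u_2)$ changes $\dot z$ by the same vector. Any solution of the loop would therefore give a solution of (5) from the origin. $\Box$

If the term $\delta u_2$ is deleted from $e_1$, Corollary 8 and Theorem 3 give this loop complete solutions from every admissible initial state, for the same input.

## V. Conclusions

On finite unions of polyhedra, an ePDS has Carathéodory solutions for all continuous vector fields, with unconstrained states allowed, exactly when every tangent cone has a core. For a sector this is the transversality condition of [8], which is therefore optimal. Full projection onto a sector, or feedthrough between two jointly projected channels, can leave even a linear system with a smooth input without a solution.

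These non-existence results concern Carathéodory solutions. The system (5) still has Krasovskii solutions by [7, Thm. 4.2]. Its input is not analytic, and we have not characterized the pairs $(S,\mathcal E)$ that guarantee existence when only Lipschitz or analytic vector fields are allowed.

## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[2] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.*, 154:199–274, 2000.

[3] J. A. Benardete. *Infinity: An Essay in Metaphysics*. Clarendon Press, 1964.

[4] H. Chu, S.J.A.M. van den Eijnden, and W.P.M.H. Heemels. Projection-based controllers with inherent dissipativity properties. arXiv:2309.14906, 2023.

[5] B. Cornet. Existence of slow solutions for a class of differential inclusions. *J. Math. Anal. Appl.*, 96:130–147, 1983.

[6] D.A. Deenen, B. Sharif, S.J.A.M. van den Eijnden, H. Nijmeijer, W.P.M.H. Heemels, and M.F. Heertjes. Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems. *Automatica*, 133:109830, 2021.

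[7] A. Hauswirth, S. Bolognani, and F. Dörfler. Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization. *SIAM J. Control Optim.*, 59(1):635–668, 2021. Numbering as in arXiv:1809.04831.

[8] W.P.M.H. Heemels and A. Tanwani. Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers. arXiv:2303.09362, 2023.

[9] C. Henry. An existence theorem for a class of differential equations with multivalued right-hand side. *J. Math. Anal. Appl.*, 41:179–186, 1973.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[11] M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.*, 2:355–373, 1978.

[12] B. Sharif, M.F. Heertjes, and W.P.M.H. Heemels. Extended projected dynamical systems with applications to hybrid integrator-gain systems. In *IEEE Conf. Decision and Control*, pages 5773–5778, 2019.

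[13] F. A. Valentine. *Convex Sets*. McGraw-Hill, 1964.

[14] S. Yablo. Paradox without self-reference. *Analysis*, 53:251–252, 1993.
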